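# Threshold Calibration under Label Shift: Keeping Large Probabilities Reliable at Every Prevalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is *threshold calibrated* if its predicted probabilities above a level $a$ are jointly calibrated. When it is moved to a population with different class prevalences, the standard correction mixes the small, unchecked probabilities into the large ones. We ask what it takes for threshold calibration to survive *every* such shift.

Let $K$ be the number of classes and $J=\lceil 1/a\rceil-1$, and suppose that every class has probability at least $\pi_*$. Up to logarithmic factors, $K^J/\pi_*$ examples are necessary and sufficient to recalibrate a classifier once, at almost no cost in log loss, so that its threshold error is a small constant under all shifts. For balanced classes this is $K^{J+1}$. The cost is polynomial even though zero error under all shifts is equivalent to full calibration.

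We also characterize zero error over any open set of shifts, and locate a critical threshold. If $a<1/\lceil K/2\rceil$, error $\varepsilon$ under all shifts bounds the smooth full calibration error by a power of $\varepsilon$. Otherwise the best bound has order exactly $1/\log(1/\varepsilon)$.

## 1 Motivation

Many pipelines act on a predicted probability only when it is large. Lopotenco and Dobriban [1] therefore proposed threshold calibration, which constrains the predicted probabilities above a level $a$ and leaves the others free. It avoids the cost of full multiclass calibration while protecting the numbers that trigger alerts.

A screening model, however, is rarely used in only one population. Two hospitals may see the same presentation of each disease, but at different rates. This is *label shift*. The usual response is to multiply each predicted probability by the change in prevalence and renormalize [2]. The normalizing constant involves every class, including those that threshold calibration ignores.

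For instance, let $a=0.4$. Suppose a model predicts $(0.6,0.3,0.1)$ when the true probabilities are $(0.6,0.1,0.3)$. The model is threshold calibrated. If the third class is given three times its weight, the corrected model assigns $1/2$ to the first class, while the true probability is $3/8$.

We ask: *which classifiers stay threshold calibrated under all such shifts, and how much data does it take to build one?*

### 1.1 Why existing guarantees do not settle this

**Full calibration transfers, but is expensive.** The correction preserves full calibration. Podkopaev and Ramdas [3] obtain finite-sample guarantees under label shift by binning the whole simplex, and Sun, Song and Hero [4] give rates for two classes. Garg et al. [5] show that full calibration, with an identifiability condition, makes maximum likelihood estimation of the shift consistent. However, bins of small fixed $\ell_1$ diameter are exponentially many in $K$, and even auditing full calibration takes exponentially many examples [6].

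**Tractable notions concern one population.** Top-label calibration [7] and the relaxations in [6, 8] have polynomial sample complexity, but their guarantees are stated at the source distribution. Class-wise calibration is known to be insufficient for estimating the shift [5]. Errors in the remaining coordinates have also been seen empirically to spoil corrected confidence scores [9].

**Multicalibration keeps the prediction fixed.** Multicalibration [10] makes one prediction valid under a family of reweightings [11, 12]. Under label shift the prediction must change, and so does the set of classes above the threshold. Moreover, we put no bound on the size of the shift.

## 2 Threshold calibration under label shift

Let $P$ be the law of a prediction $Z\in\Delta_{K-1}$ and a one-hot label $Y\in\{e_1,\dots,e_K\}$. Throughout, predictions have positive coordinates, as softmax outputs do. We write $z_S$ for a subvector and $\odot$ for the coordinatewise product.

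**Reports.** Fix $a\in(0,1)$. The threshold selector of [1] is $T_a(z)=\{j:z_j\ge a\}$. We call $(T_a(z),z_{T_a(z)})$ the *report* of $z$. Let

$$J=\lceil 1/a\rceil-1$$

be the largest integer with $Ja<1$. If $K\ge J+2$, then at most $J$ classes are selected.

**Shifts.** A shift is a vector $w\in(0,\infty)^K$. The shifted distribution and the corrected prediction are given by

$$\mathbb E_w[F]=\frac{\mathbb E[\langle w,Y\rangle F]}{\mathbb E\langle w,Y\rangle},\qquad z^w=\frac{w\odot z}{\langle w,z\rangle}.$$

We use the second formula for unnormalized positive vectors too. With $S=T_a(Z^w)$, define

$$\mathrm{res}_w=\mathbb E_w\big[(Y-Z^w)_S\,\big|\,S,Z^w_S\big],\qquad e_a(w)=\big(\mathbb E_w\|\mathrm{res}_w\|_2^2\big)^{1/2}.$$

Thus $e_a(w)$ is the $\ell_2$ threshold ECE of [1], evaluated for the corrected classifier in the shifted population.

**Definition 1** (Shift-uniform threshold error). *The shift-uniform threshold error of $P$ is $\mathcal E_a(P)=\sup_{w\in(0,\infty)^K}e_a(w)$.*

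## 3 Characterizing and achieving shift-uniform calibration

### 3.1 What zero error means

Write $R=Y-Z$. For a smooth function $\phi$ on $\Delta_{K-1}$, let

$$\mathcal D_j(\phi)=\mathbb E\big[Z_j\langle\nabla\phi(Z),R\rangle\big].$$

**Proposition 1** (Exact characterization). *Let $\mathcal W$ be an open set of shifts, and let $\Omega_j=\{z\in\Delta_{K-1}:z^w_j>a\text{ for some }w\in\mathcal W\}$. The following are equivalent.*

*(i) $e_a(w)=0$ for every $w\in\mathcal W$.*

*(ii) $\mathcal D_j(\phi)=0$ for every $j$ and every smooth $\phi$ with compact support in $\Omega_j$.*

*Both imply that*

$$\frac{\mathbb E[Y_i\mid Z]}{Z_i}=\frac{\mathbb E[Y_j\mid Z]}{Z_j}\quad\text{almost surely on }\{Z\in\Omega_i\cap\Omega_j\}.\tag{1}$$

*In particular, $\mathcal E_a(P)=0$ if and only if $\mathbb E[Y\mid Z]=Z$.*

If $Z$ has a density $q$, condition (ii) says that the vector field $z_j\,q(z)\,\mathbb E[R\mid Z=z]$ has zero weak divergence wherever class $j$ can be selected. Arbitrarily small shifts already have a strong effect. By (1), they force the odds between two large probabilities to be correct given the *entire* prediction.

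### 3.2 A critical threshold

We next ask how stable the last equivalence is. We measure full miscalibration by the multiclass smooth calibration error [6, 13],

$$\mathrm{smCE}(P)=\max_j\ \sup\big\{|\mathbb E[\phi(Z)R_j]|:\ |\phi|\le1,\ \phi\text{ is 1-Lipschitz}\big\}.$$

Let $\omega(\varepsilon)=\sup\{\mathrm{smCE}(P):\mathcal E_a(P)\le\varepsilon\}$.

**Theorem 2** (Critical threshold). *Fix $K\ge2$ and $a\in(0,1)$. There are $c,C>0$, depending only on $K$ and $a$, such that for all sufficiently small $\varepsilon>0$:*

*(a) If $a<1/\lceil K/2\rceil$, that is, $K\le 2J$, then*
$$c\,\varepsilon\le\omega(\varepsilon)\le C\varepsilon^{1/(12K+48)}.$$

*(b) If $a\ge1/\lceil K/2\rceil$, that is, $K\ge 2J+1$, then*
$$\frac{c}{\log(1/\varepsilon)}\le\omega(\varepsilon)\le\frac{C}{\log(1/\varepsilon)}.$$

The two errors are therefore related by a power law exactly when half of the classes can lie strictly above the threshold at once. With more classes, some miscalibration is exponentially well hidden from every shift.

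### 3.3 The sample complexity of recalibration

A *recalibrator* receives $n$ i.i.d. copies of $(Z,Y)$. It returns a possibly randomized map from $Z$ to a new prediction $\hat Z$. Let $\mathcal L(Z)=-\mathbb E\log\langle Y,Z\rangle$ be the log loss. The recalibrator *succeeds* if

$$\mathcal E_a\big(\text{law of }(\hat Z,Y)\big)\le\varepsilon\qquad\text{and}\qquad\mathcal L(\hat Z)\le\mathcal L(Z)+\varepsilon.$$

The second condition stops the recalibrator from discarding the model and predicting the class frequencies. Let $n^*$ be the least $n$ for which some recalibrator succeeds with probability at least $2/3$, for every $P$ whose class probabilities $\pi_y=\mathbb E Y_y$ are all at least $\pi_*$.

**Theorem 3** (Sample complexity). *For each $a\in(0,1)$ there are $\varepsilon_0,K_0,c>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is $C=C(a,\varepsilon)$ such that, for all $K\ge K_0$ and $0<\pi_*\le1/K$,*

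$$c\,\frac{K^J}{\pi_*}\ \le\ n^*\ \le\ C\,\frac{K^J}{\pi_*}\log^{J+1}\frac1{\pi_*}.$$

In words, the rarest class must be seen about $K^J$ times. No smoothness of $P$ is assumed, and the error is the unbinned threshold ECE.

If no shift is considered, $O(K^J\log^{J+1}K)$ examples suffice (Section S4.4). For balanced classes, protection against all shifts thus raises the exponent from at most $J$ to $J+1$. When $a\ge1/2$, the total cost is nearly quadratic in $K$.

Algorithm 1 attains the upper bound. It maintains unnormalized scores $p(z)\in(0,1]^K$. Let $\delta=\varepsilon^2/100$, and let $V$ have independent coordinates with $\log V_y$ uniform on $[0,\delta]$. The tests for $p$ are

$$\mathcal H(p)=\Big\{z\mapsto\mathbb E_V\,g\big(\text{report of }(p(z)\odot V)^w\big):\ |g|\le1,\ w\in\mathcal N\Big\},$$

where $\mathcal N$ is a finite set of shifts defined in Section S4.1.

> **Algorithm 1** One recalibration for all label shifts
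>
> **Input:** data $\{(Z_i,Y_i)\}_{i=1}^n$ and parameters $a,\pi_*,\delta$.
>
> **Initialize:** let $L=\lceil\delta^{-2}\log(1/(\delta\pi_*))\rceil$. Split the data into equal batches $0,\dots,L$, with empirical means $\hat{\mathbb E}_t$. Set $\hat\pi_y=\hat{\mathbb E}_0Y_y$ and
> $$p^1_y(z)=\min\Big\{1,\ \hat\pi_y\,\frac{z_y+\delta\pi_*}{\hat{\mathbb E}_0[Z_y+\delta\pi_*]}\Big\}.$$
>
> **For** $t=1,\dots,L$ and each class $y$:
> 1. Find $h\in\mathcal H(p^t)$ maximizing $\hat{\mathbb E}_t[h(Z)(Y_y-p^t_y(Z))]$.
> 2. If the maximum exceeds $20\delta\hat\pi_y$, set $p_y^{t+1}=\min\{1,p_y^te^{\delta h}\}$. Otherwise set $p_y^{t+1}=p_y^t$.
>
> **Output:** the rule that draws $V$ and a uniform $\tau\in[L]$ for each input, and predicts $\hat Z\propto p^\tau(Z)\odot V$.

The algorithm uses three known devices: boosting against tests [10, 14], randomizing over iterates [15], and adding noise to control an unbinned ECE [16]. The sharp exponent comes from giving each class its own potential and handling all shifts with one sample.

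## 4 Proof sketches

Complete proofs are in the supplementary material.

**Shifts turn calibration into tomography.** The level sets of $z\mapsto z_j^w$ are hyperplanes, and they tilt as $w$ varies. Threshold calibration says that certain integrals of the residual over these hyperplanes vanish. Differentiating in $w$ recovers moments, as in Strichartz's proof of the Radon support theorem [17]. This gives Proposition 1.

**The threshold limits the available directions.** A shift can lift any $J$ classes above the threshold. The other classes are then seen only through one sum with positive weights. So a hyperplane $\langle c,z\rangle=0$ can be tested together with class $i$ when $c$ has constant sign outside a set of at most $J$ classes containing $i$. This holds for all $c$ and $i$ exactly when $K\le2J$. Otherwise some directions are missing, and inversion is severely unstable, as in limited-angle tomography [18].

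**The classes can be corrected separately.** Suppose the residual $Y_y-p_y(Z)$ of each class is nearly uncorrelated with every test, on the scale of $\pi_y$. The error under a shift is controlled by a weighted average of these correlations, so it is small too. Each class has a potential of order $\pi_y\log(1/\pi_*)$, which bounds the number of rounds. The tests have complexity about $K^J$, and searching over shifts adds only about $K$.

**A rare class can hide about $K^J$ bits.** For the lower bound, we attach an unknown sign to each set of $J$ large predictions. The sign affects only two rare classes. Once one of these becomes common, the sign changes the large probabilities by a constant.

## 5 Example: miscalibration hidden from every shift

The following synthetic model gives the lower bound in Theorem 2(b). Let $K\ge2J+1$. Set $\xi_l=1/J$ for $l\le J$ and $\xi_l=-1/(K-J)$ for $l>J$. For $\lambda\ge1$, let $\varphi$ be the density of $N(\mathbf 1,I_K/\lambda)$, and define

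$$\Psi(x)=\lambda^{-1}\varphi(x)\sin(\lambda\langle\xi,x\rangle),\qquad H=(\partial_K\Psi)\,e_{K-1}-(\partial_{K-1}\Psi)\,e_K.$$

On the cube $Q_0=[1/2,3/2]^K$, let

$$\mathbb P(X\in dx,\ Y=e_l)\ \propto\ \big(x_l\varphi(x)+H_l(x)/6\big)\,dx,\qquad Z=X/\|X\|_1.\tag{2}$$

The term $x_l\varphi(x)$ alone gives a fully calibrated classifier. The added field $H$ is divergence-free and oscillates in the direction $\xi$. Section S3.4 shows that, for large $\lambda$,

$$\mathrm{smCE}(P)\ge c/\lambda,\qquad\mathcal E_a(P)\le Ce^{-c\lambda}.\tag{3}$$

For every set of at most $J$ classes other than $\{1,\dots,J\}$, the oscillation averages out. For that one set, it cancels because the field is divergence-free.

## 6 Discussion

Threshold calibration at the source does not protect large probabilities after a change of prevalence. Exact protection against all shifts requires full calibration. Protection to a fixed accuracy is much cheaper: for balanced classes it costs about $K^{J+1}$ examples.

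Several questions remain. Theorem 3 concerns samples only. Algorithm 1 searches over exponentially many shifts, and we do not know whether it can be made efficient. We have not optimized the logarithms, the dependence on $\varepsilon$, or the exponent in Theorem 2(a). Finally, we take the shift as known at deployment, and it would be useful to combine these guarantees with its estimation.

---

# Supplementary Materials

## S1 Basic facts about the threshold error

Let $h$ be a function of the report of $Z^w$, supported on the selected coordinates, with $\|h\|_2\le1$. Conditioning on the report and applying Cauchy–Schwarz gives

$$|\mathbb E_w\langle h,Y-Z^w\rangle|\le e_a(w).\tag{4}$$

The coordinates of $\mathrm{res}_w$ lie in $[-1,1]$, and

$$e_a(w)^2=\mathbb E_w\big\langle\mathrm{res}_w,(Y-Z^w)_{T_a(Z^w)}\big\rangle.\tag{5}$$

Split (5) according to the selected set, and use

$$\mathbf 1\{T_a(z)=I\}=\sum_{S\supseteq I}(-1)^{|S\setminus I|}\,\mathbf 1\{z_l\ge a\text{ for all }l\in S\}.$$

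This writes $e_a(w)^2$ as a sum of at most $K3^K$ terms

$$\mathbb E_w[g(Z^w_S)(Y_j-Z^w_j)],\qquad j\in S,\quad|g|\le1,\quad g=0\text{ outside }[a,1]^S.\tag{6}$$

If $K\ge J+2$, the terms with $|S|>J$ vanish.

Finally, shifts compose: $(z^w)^v=z^{w\odot v}$, and likewise for distributions. So the law of $(Z^w,Y)$ in the shifted population has the same value of $\mathcal E_a$ as $P$.

## S2 Proof of Proposition 1

The derivative of $z\mapsto z^w$ at $Z$ in the direction $R$ is $\langle w,Y\rangle(Y-Z^w)/\langle w,Z\rangle$. Hence

$$w_j\,\mathcal D_j\big(z\mapsto\phi(z^w)\big)=\mathbb E\big[\langle w,Y\rangle Z_j^w\langle\nabla\phi(Z^w),Y-Z^w\rangle\big].\tag{7}$$

**(i) implies (ii).** Fix $j$. Rescaling $w$ changes nothing, so we take $w_j=1$ and let the other coordinates vary in an open set. Put $x=z/z_j$, so that $z_j^w=1/\langle w,x\rangle$.

Let $\mathcal F$ be the set of smooth functions on $\mathbb R$ that vanish on $[1/a,\infty)$. For $F\in\mathcal F$, the function $F(\langle w,x\rangle)$ vanishes near $z_j=0$, so it is smooth on the simplex. By (4) and (7),

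$$\mathcal D_j\big(F(\langle w,x\rangle)\big)=0.$$

Differentiating in the coordinates $w_l$, $l\ne j$, gives $\mathcal D_j\big(x^\alpha F^{(|\alpha|)}(\langle w,x\rangle)\big)=0$ for every multi-index $\alpha$. Every member of $\mathcal F$ has an antiderivative in $\mathcal F$. Therefore $\mathcal D_j\big(q(x)F(\langle w,x\rangle)\big)=0$ for every polynomial $q$ and every $F\in\mathcal F$.

Suppose $\phi$ has compact support in $\{z:z_j^w>a\}$. Choose $F$ so that $F(\langle w,x\rangle)=1$ on that support. Approximate $\phi$ in $C^1$ by polynomials in $x$ on the compact set $\{x\ge0:x_j=1,\ \langle w,x\rangle\le1/a\}$. This gives $\mathcal D_j(\phi)=0$. A partition of unity extends the conclusion to $\Omega_j$.

**(ii) implies (1).** For $\phi$ with compact support in $\Omega_i\cap\Omega_j$, the product rule gives

$$0=\mathcal D_i(z_j\phi)-\mathcal D_j(z_i\phi)=\mathbb E[\phi(Z)(Z_iY_j-Z_jY_i)].$$

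**(ii) implies (i).** By (7), condition (ii) is preserved when we take a shifted population as the new source. So it suffices to treat $w=\mathbf 1\in\mathcal W$. Since $\mathcal W$ is open, there is $a'\in(0,a)$ with $\{z:z_l\ge a'\}\subseteq\Omega_l$ for every $l$.

Fix $j\in S$ and a smooth $g$ supported in $[a',\infty)^S$. The function $G(u)=\int_0^1g(su)\,ds/s$ is smooth, is supported in $[a',\infty)^S$, and satisfies $\sum_lu_l\partial_lG=g$. On this support, (1) gives $Z_j\mathbb E[R_l\mid Z]=Z_l\mathbb E[R_j\mid Z]$ for $l\in S$. Hence

$$0=\mathcal D_j(G(z_S))=\mathbb E[g(Z_S)R_j].$$

So the signed measure $\mathbb E[R_j\mathbf 1\{Z_S\in\cdot\}]$ vanishes on $[a,1]^S$, and every term (6) is zero.

If $\mathcal W$ contains all shifts, then each $\Omega_j$ contains the open simplex. The ratios in (1) are then all equal, and hence equal to one. Conversely, full calibration implies (ii). ∎

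## S3 Proof of Theorem 2

In this section, constants depend only on $K$ and $a$, and $\varepsilon$ is small. For the upper bounds we assume $\mathcal E_a(P)\le\varepsilon$. We will use the identity

$$\mathbb E[\phi(Z)R_j]=\sum_i\mathcal D_i(z_j\phi)-\mathcal D_j(\phi),\tag{8}$$

which follows from the product rule and $\sum_iZ_i=1$.

### S3.1 Shifts remove the threshold

**Lemma 4.** *Let $j\in S$ and $|S|\le J$. Let $g:[0,1]^S\to[-1,1]$ be 1-Lipschitz. Then, for every shift $w$,*

$$|\mathbb E_w[g(Z_S^w)(Y_j-Z_j^w)]|\le C\varepsilon^{1/3}.$$

*Proof.* Since shifts compose, we may take $w=\mathbf 1$. Let $\eta\in(0,1)$. We first show that

$$|\mathbb E[f(Z_I)R_j]|\le C\varepsilon/\eta^2\tag{9}$$

whenever $j\in I$, $|I|\le J$, $|f|\le1$, and $f$ vanishes outside $[\eta,1]^I$.

Since $Ja<1$, we can fix $\gamma\in(0,1)$ with $J(1+\gamma)+\gamma\le1/a$. Cover $[\eta,1]^I$ by disjoint boxes $Q=\prod_{l\in I}[b_l,(1+\gamma)b_l)$ with $b_l\in[\eta,1]$. At most $C(1+\log(1/\eta))^J\le C'/\eta$ boxes are needed.

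For one box, define a shift by $v_l=1/b_l$ on $I$ and $v_l=\gamma$ elsewhere. If $z_I\in Q$, then $v_lz_l\ge1$ on $I$ and $\langle v,z\rangle\le1/a$, so $I\subseteq T_a(z^v)$. Also, $z_I$ is a function of $z_I^v$, because $v$ is constant outside $I$. Thus any function of $z_I$ supported in $Q$ is a function of the report of $z^v$.

Put $\tilde R_l=\langle v,Y\rangle(Y_l-Z_l^v)$. We have $\sum_l\tilde R_l=0$ and $\tilde R_l/v_l=Y_l-Z_l\langle v,Y\rangle/\langle v,Z\rangle$. These give

$$R_j=b_j\tilde R_j+Z_j\sum_{l\in I}(\gamma^{-1}-b_l)\tilde R_l.$$

By (4), $|\mathbb E[(f\mathbf 1_Q)(Z_I)R_j]|\le C\varepsilon\,\mathbb E\langle v,Y\rangle\le C\varepsilon/\eta$. Summing over boxes proves (9).

Next we treat small coordinates. Since $\sum_lR_l=0$, (9) gives $\sum_l\mathbb E[R_l\mathbf 1\{Z_l<\eta\}]\le C\varepsilon/\eta^2$. Hence $\sum_l\mathbb E[Y_l\mathbf 1\{Z_l<\eta\}]\le C(\eta+\varepsilon/\eta^2)$. A bound of this order therefore holds for the contribution of $\{Z_j<\eta\}$ to $\mathbb E[g(Z_S)R_j]$.

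On $\{z_j\ge\eta\}$, replace each argument $z_l$ of $g$ by $z_l\mathbf 1\{z_l\ge\eta\}$. This changes $g$ by at most $J\eta$. Split according to which coordinates are below $\eta$, and write $\mathbf 1\{z_l<\eta\}=1-\mathbf 1\{z_l\ge\eta\}$. The result is a signed sum of at most $3^J$ functions covered by (9).

The total is at most $C(\eta+\varepsilon/\eta^2)$. Take $\eta=\varepsilon^{1/3}$. ∎

### S3.2 The polynomial bounds when $K\le2J$

Fix a class $i$, a vector $\xi\in[-1,1]^K$, and a 1-Lipschitz function $G:\mathbb R\to[-1,1]$. We claim that

$$\big|\mathbb E[Z_i\,G(\langle\xi,Z\rangle)\langle\xi,R\rangle]\big|\le C\varepsilon^{1/12}.\tag{10}$$

**Choose a shift for each hyperplane.** For $t\in[-2,2]\setminus\{\xi_1,\dots,\xi_K\}$, put $c=\xi-t\mathbf 1$. Let $S$ consist of $i$ and those $l\ne i$ for which $c_l$ has the less frequent sign among these $K-1$ coordinates, breaking a tie arbitrarily. Then

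$$|S|\le1+\lfloor(K-1)/2\rfloor\le J.$$

This is the only use of $K\le2J$.

Let $\varsigma\in\{\pm1\}$ be the common sign of $c$ outside $S$. Set $w_l=1$ on $S$ and $w_l=|c_l|\le3$ elsewhere. Define $U=Z^w_S$ and $A(u)=\varsigma+\sum_{l\in S}(c_l-\varsigma)u_l$. Then

$$A(U)=\frac{\langle c,Z\rangle}{\langle w,Z\rangle},\qquad\frac{A(U)}{U_i}=\frac{\langle\xi,Z\rangle-t}{Z_i},\qquad U_i\ge Z_i/3.$$

**Test near the hyperplane.** Let $\chi(s)=(1-|s|)_+$ and $\eta\in(0,1)$. Define

$$g_t(u)=\min\{1,u_i/\eta\}\;\chi\!\left(\frac{A(u)}{\eta u_i}\right),$$

with value zero at $u_i=0$. On its support $|A(u)|\le\eta u_i$, and differentiation shows that it is $C\eta^{-2}$-Lipschitz. Put

$$W_t=\frac{g_t(U)}\eta\sum_{l\in S}(c_l-\varsigma)\langle w,Y\rangle(Y_l-U_l)=\frac{g_t(U)}\eta\big(\langle c,Y\rangle-\langle w,Y\rangle A(U)\big).$$

Lemma 4 gives $|\mathbb EW_t|\le C\eta^{-3}\varepsilon^{1/3}$.

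Where $g_t(U)\ne0$, both $|\langle c,Z\rangle|$ and $|A(U)|$ are at most $\eta$. There, the last bracket equals $\langle\xi,R\rangle+O(\eta)$, and $G(t)=G(\langle\xi,Z\rangle)+O(\eta)$. Moreover,

$$\int_{-2}^2\frac1\eta\,\chi\!\left(\frac{\langle\xi,Z\rangle-t}{\eta Z_i}\right)dt=Z_i.$$

It follows that

$$\int_{-2}^2G(t)W_t\,dt=Z_i\,G(\langle\xi,Z\rangle)\langle\xi,R\rangle+O(\eta).$$

Indeed, the minimum in $g_t$ equals one when $Z_i\ge3\eta$, and otherwise both sides are $O(\eta)$. Taking expectations with $\eta=\varepsilon^{1/12}$ proves (10).

**Invert.** By (10), $|\mathcal D_i(e^{\mathrm i\langle k,\cdot\rangle})|\le C(1+\|k\|)^2\varepsilon^{1/12}$ for every $k\in\mathbb R^K$.

Take $\phi$ as in the definition of smCE. Extend it to a $C$-Lipschitz function supported in a fixed ball of $\mathbb R^K$, and mollify it at scale $h\le1$ to obtain $\phi_h$. The derivatives of $\phi_h$ and $z_j\phi_h$ of order at most $K+3$ are $O(h^{-K-3})$. So their Fourier transforms are at most $Ch^{-K-3}(1+\|k\|)^{-K-3}$ in absolute value. Fourier inversion and (8) give

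$$|\mathbb E[\phi(Z)R_j]|\le C\big(h+h^{-K-3}\varepsilon^{1/12}\big).$$

Taking $h=\varepsilon^{1/(12K+48)}$ proves the upper bound.

For the lower bound, let $Z=\mathbf 1/K$ and $\mathbb EY=Z+t(e_1-e_2)$ with $t>0$ small. The true and predicted probabilities have ratios $1+O(t)$ under every shift. So $\mathcal E_a(P)\le Ct$, while $\mathrm{smCE}(P)\ge t$. ∎

### S3.3 The logarithmic upper bound

We use two standard facts. First, a polynomial of degree at most $n$ in each of $d$ variables, bounded by one on $[-1,1]^d$, has absolute coefficient sum at most $4^{d(n+1)}$. This follows by expanding in Chebyshev polynomials. Second, by Jackson's theorem, a 1-Lipschitz function on $[-1,1]^K$ is uniformly within $C/n$ of a polynomial of degree at most $n$ in each variable.

Let $\|v\|_\infty\le1$, $|t|\le1/2$, and $w=\mathbf 1+tv$. By Lemma 4 with $S=\{i\}$ and $g=1$, the function

$$\mathbb E\Big[Y_i-Z_i\frac{\langle w,Y\rangle}{\langle w,Z\rangle}\Big]=\mathbb ER_i+\sum_{k\ge1}(-t)^kc_k,\qquad c_k=\mathbb E[Z_i\langle v,Z\rangle^{k-1}\langle v,R\rangle],$$

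is bounded in absolute value by $\zeta=C\varepsilon^{1/3}$.

Since $|c_k|\le2$, the degree-$n$ truncation is bounded by $\zeta+64^{-n}$ for $|t|\le1/64$. The first fact gives $|c_k|\le64^k4^{n+1}(\zeta+64^{-n})$ for $k\le n$, and this bound is trivial for $k>n$. With $n=\lceil\log_{64}(1/\zeta)\rceil$, we obtain

$$|\mathcal D_i(\langle v,\cdot\rangle^k)|=k|c_k|\le C^k\varepsilon^{2/9}.$$

For independent uniform signs $s_1,\dots,s_k$, polarization gives

$$z_{l_1}\cdots z_{l_k}=\frac{k^k}{k!}\,\mathbb E_s\Big[s_1\cdots s_k\Big(\frac1k\sum_rs_rz_{l_r}\Big)^k\Big].$$

Together with (8), this yields $|\mathbb E[Z^\alpha R_j]|\le C^{|\alpha|+1}\varepsilon^{2/9}$ for every monomial. Extend a test function to $[-1,1]^K$ and apply both facts. For every $m\ge1$,

$$\mathrm{smCE}(P)\le C/m+C^m\varepsilon^{2/9}.$$

Take $m$ to be a sufficiently small multiple of $\log(1/\varepsilon)$. ∎

### S3.4 The logarithmic lower bound when $K\ge2J+1$

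It suffices to prove (3) and take $\lambda$ to be a large multiple of $\log(1/\varepsilon)$. We have

$$\partial_l\Psi=\varphi(x)\big(\xi_l\cos(\lambda\langle\xi,x\rangle)-(x_l-1)\sin(\lambda\langle\xi,x\rangle)\big).\tag{11}$$

On $Q_0$ this is at most $3\varphi/2$ in absolute value. So the expression in (2) lies between $\varphi/4$ and $2\varphi$. Its total mass $\kappa_\lambda$ lies in $[c,C]$, and each class has probability at least $c$.

**Every shift has small error.** Scale $w$ so that $\max_lw_l=1$. Then $\mathbb E\langle w,Y\rangle\ge c$. Consider a term (6) with $|S|\le J$, and write $u=(w\odot x)_S/\langle w,x\rangle$. The calibrated part of (2) cancels, leaving

$$\mathbb E[\langle w,Y\rangle g(Z_S^w)(Y_j-Z_j^w)]=\frac1{6\kappa_\lambda}\int_{Q_0}g(u)\big(w_jH_j-u_j\langle w,H\rangle\big)\,dx.$$

Since $g$ vanishes outside $[0,1]^S$, both $g(u)$ and $u_jg(u)$ are bounded by one on all of $\mathbb R^K$. Extending the integral to $\mathbb R^K$ therefore costs at most $Ce^{-c\lambda}$. Both functions are constant along any direction that is supported outside $S$ and orthogonal to $w$.

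Suppose first that $S=[J]$. Then $H_j=0$, and $\langle w,H\rangle$ is the derivative of $\Psi$ along $w_{K-1}e_K-w_Ke_{K-1}$. This is one of the directions just described, so the integral is zero.

Suppose next that $S\ne[J]$. Since $|S|\le J<K-J$, there are indices $l\le J<k$ outside $S$. Let $d$ be the unit vector along $w_ke_l-w_le_k$. It is again one of these directions, and $r=\langle\xi,d\rangle\in[1/K,2]$. For $s\sim N(0,1/\lambda)$,

$$|\mathbb Ee^{\mathrm i\lambda rs}|=e^{-\lambda r^2/2},\qquad|\mathbb E[se^{\mathrm i\lambda rs}]|=re^{-\lambda r^2/2}.$$

Integrating (11) along $d$ first therefore bounds the integral by $Ce^{-\lambda/(2K^2)}$.

Summing the terms (6) gives $e_a(w)^2\le Ce^{-c\lambda}$, uniformly in $w$.

**The smooth error is large.** Let $\phi(z)=\cos(\lambda K\langle\xi,z\rangle)$, which is $C\lambda$-Lipschitz. Then

$$\mathbb E[\phi(Z)(Z_KR_{K-1}-Z_{K-1}R_K)]=\frac1{6\kappa_\lambda}\int_{Q_0}\phi(z)\big(z_K\partial_K\Psi+z_{K-1}\partial_{K-1}\Psi\big)\,dx.$$

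The left side is at most $C\lambda\,\mathrm{smCE}(P)$ in absolute value.

On the right, substitute $x=\mathbf 1+G/\sqrt\lambda$, where $G$ is standard Gaussian. Let $\bar G$ be the average of its coordinates, and let $\Theta=\langle\xi,G\rangle$. These are independent, because $\sum_l\xi_l=0$. As $\lambda\to\infty$, we have pointwise

$$z_l\to1/K,\qquad x_l\to1,\qquad\phi(z)=\cos(\sqrt\lambda\,\Theta-\Theta\bar G)+o(1).$$

By (11), bounded convergence, and the Riemann–Lebesgue lemma, the integral tends to

$$\frac{\xi_K}{K}\,\mathbb E\cos(\Theta\bar G)=\frac{\xi_K}{K}\,\mathbb Ee^{-\|\xi\|_2^2\bar G^2/2}\ne0.$$

Hence $\mathrm{smCE}(P)\ge c/\lambda$ for large $\lambda$. ∎

## S4 Proof of the upper bound in Theorem 3

Let $K\ge J+2$ and $\varepsilon\le1$, so that $\delta\le1/100$. In this section, constants depend only on $a$ and $\varepsilon$. Each batch has size

$$n_0=C_0\,(K\log(1/\pi_*))^J/\pi_*,$$

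with $C_0$ sufficiently large. The total $(L+1)n_0$ has the claimed order.

Let $\mu_y=\mathbb E[Z_y+\delta\pi_*]$. By the multiplicative Chernoff bound, with probability at least $0.9$, batch 0 estimates every $\pi_y$ and $\mu_y$ within a factor $e^\delta$. We condition on this event.

Then $p^1_y\ge(\delta\pi_*)^2$. In every round, the ratio of any two coordinates of $p^t(z)\odot V$ is therefore at most

$$\Lambda=e^{\delta(L+1)}(\delta\pi_*)^{-2},\qquad\text{and}\qquad\log\Lambda\le C\log(1/\pi_*).$$

### S4.1 The law of a noisy report

Fix $p=p^t$ and $z$, and put $s=p(z)\odot V$. For nonempty $I$, let $\bar s_I(w)=\sum_{k\in I}w_ks_k/\sum_{k\in I}w_k$. For $|S|\le J$ and $l\in S$, let $\theta_l=\log(s_l/\bar s_{S^c}(w))$. Then

$$\frac{s_l^w}{1-\sum_{k\in S}s_k^w}=e^{\theta_l}\,\frac{w_l}{\sum_{k\notin S}w_k}.$$

So, for fixed $w$, the report of $s^w$ is equivalent to the pair $(S,\theta_S)$ with $S=T_a(s^w)$. Let $\nu_w(z)$ be the law of this pair.

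For a fixed set $S$, conditionally on $V_{S^c}$, the vector $\theta_S$ is uniform on a cube of side $\delta$ inside $[-\log\Lambda,\log\Lambda]^S$. Put $\delta^{-|S|}$ times Lebesgue measure on each of these sets, and unit mass on $S=\emptyset$. Then $\nu_w(z)$ has density at most one with respect to this reference measure, whose total mass is

$$M\le C(K\log(1/\pi_*))^J.\tag{12}$$

Let $1/\gamma$ be an integer. Define $\mathcal N$ as the set of shifts with largest coordinate one whose consecutive ratios, after sorting in decreasing order, lie in $\{\gamma,2\gamma,\dots,1\}$. Thus $|\mathcal N|\le K!\,\gamma^{-K}$.

**Lemma 5.** *One can choose $\gamma$ so that $\log|\mathcal N|\le CK\log(1/\pi_*)$, and so that every shift $w$ has some $w'\in\mathcal N$ with $\sup_z\|\nu_w(z)-\nu_{w'}(z)\|_1\le\delta$.*

*Proof.* Obtain $w'$ by rounding up the consecutive ratios of $w$. Each ratio $w_k/w_l\le1$ is a product of consecutive ratios, so it changes by at most $K\gamma$. For any $I$, the normalized restrictions of $w$ and $w'$ to $I$ therefore differ by at most $2K^2\gamma$ in $\ell_1$. With $\kappa=2K^2\gamma\Lambda$, this gives

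$$|\log\bar s_I(w)-\log\bar s_I(w')|\le\kappa,\qquad\|s^w-s^{w'}\|_\infty\le2\kappa.$$

Fix $S$. Form $\tilde s$ by multiplying the coordinates of $s$ in $S$ by $\bar s_{S^c}(w')/\bar s_{S^c}(w)$. This factor depends only on $V_{S^c}$, so the laws of $s$ and $\tilde s$ are within $J\kappa/\delta$ in total variation.

The pairs $(w,s)$ and $(w',\tilde s)$ give the same $\theta_S$, and $\|s^w-\tilde s^{w'}\|_\infty\le3\kappa$. They therefore select the same set unless some $s_l^w$ is within $3\kappa$ of $a$. Given the other coordinates of $V$, the logit of $s_l^w$ is uniform on an interval of length $\delta$. So this exception has probability at most $CK\kappa$.

The restrictions of $\nu_w(z)$ and $\nu_{w'}(z)$ to the given $S$ are thus within $CK\kappa$ of each other. Summing over $S$ gives $CK^{J+1}\kappa$. Since $K\le1/\pi_*$, this is at most $\delta$ for some $\gamma$ with $\log(1/\gamma)\le C\log(1/\pi_*)$. ∎

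### S4.2 Each class has small average error

Define

$$D_{y,t}=\sup_{h\in\mathcal H(p^t)}\mathbb E[h(Z)(Y_y-p_y^t(Z))]=\max_{w\in\mathcal N}\big\|\mathbb E[(Y_y-p^t_y(Z))\,\nu_w(Z)]\big\|_1,$$

and $m_{y,t}=\pi_y+\mathbb Ep_y^t(Z)$. The tests include the constants $\pm1$, so

$$m_{y,t}\le2\pi_y+D_{y,t}.\tag{13}$$

**Concentration.** Fix $t$, $y$ and $w\in\mathcal N$, and condition on the earlier batches. Write $r=Y_y-p_y^t(Z)$, $m=m_{y,t}$, and

$$F=\big\|(\hat{\mathbb E}_t-\mathbb E)[r\,\nu_w(Z)]\big\|_1.$$

We have $|r|\le1$ and $\mathbb Er^2\le m$. Since the densities are at most one, Cauchy–Schwarz and (12) give

$$\mathbb EF\le\int\sqrt{\mathbb E[r^2\nu_w(Z)^2]/n_0}\le\sqrt{Mm/n_0}\le\delta m/2.$$

For the deviation we follow Yurinskii [19]. Deleting the $i$th summand changes $F$ by at most $|r_i|/n_0$. So the Doob martingale of $F$ has increments bounded by $b=2/n_0$, and its conditional variances sum to at most $v=m/n_0$. Freedman's inequality [20] bounds the probability of an upward deviation $x$ by $\exp(-x^2/(2v+2bx))$. Hence

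$$\mathbb P(F>\delta m)\le\exp(-n_0\delta^2\pi_*/12).$$

By Lemma 5 and a union bound, with probability at least $0.9$,

$$\big|(\hat{\mathbb E}_t-\mathbb E)[h(Z)(Y_y-p_y^t(Z))]\big|\le\delta m_{y,t}\quad\text{for all }t,\ y,\ h\in\mathcal H(p^t).\tag{14}$$

We condition on this event too.

**A potential for each class.** Let $\ell_y(p)=\mathbb E[p_y(Z)-Y_y\log p_y(Z)]$. It is nonnegative, and clipping $p_y$ at one does not increase it.

If class $y$ is not updated in round $t$, then (13) and (14) give $D_{y,t}\le25\delta\pi_y$.

If it is updated, they give $D_{y,t}\ge17\delta\pi_y$. The chosen test then has population correlation at least $D_{y,t}-2\delta m_{y,t}$. Using $e^{\delta h}\le1+\delta h+\delta^2$ and (13),

$$\ell_y(p^t)-\ell_y(p^{t+1})\ge\delta(D_{y,t}-3\delta m_{y,t})\ge\delta D_{y,t}/2.$$

Initially, $\ell_y(p^1)\le e^{2\delta}\pi_y+2\pi_y\log(1/(\delta\pi_*))\le3\pi_y\delta^2L$. Summing over rounds, we conclude that for every class,

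$$\frac1L\sum_tD_{y,t}\le31\delta\pi_y,\qquad\frac1L\sum_tm_{y,t}\le3\pi_y.\tag{15}$$

### S4.3 The output succeeds

**Threshold error.** Fix any shift, scaled so that $\sum_yw_y\pi_y=1$. Let $S=T_a(\hat Z^w)$, let $\mathrm{res}_w$ be the residual of $\hat Z^w$, and put $\phi_y=\langle\mathrm{res}_w,(e_y-\hat Z^w)_S\rangle$. This is a function of the report, with $|\phi_y|\le2$. By (5),

$$e_a(w)^2=\sum_yw_y\mathbb E[(Y_y-p_y^\tau(Z))\phi_y]+\sum_yw_y\mathbb E[p_y^\tau(Z)\phi_y].$$

Condition on $\tau=t$. By Lemma 5, the first sum is at most $2\sum_yw_y(D_{y,t}+\delta m_{y,t})$. For the second sum, write $p=p^t(Z)$. Then

$$\sum_yw_yp_y\phi_y=\langle w,p\rangle\,\big\langle\mathrm{res}_w,(p^w-\hat Z^w)_S\big\rangle\le2\delta\langle w,p\rangle,$$

because the coordinates of $\hat Z^w$ and $p^w$ agree within a factor $e^\delta$. So the second sum is at most $2\delta\sum_yw_ym_{y,t}$.

Averaging over $t$ and using (15) gives $e_a(w)^2\le74\delta\le\varepsilon^2$.

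**Log loss.** The definition of $p^1$ and Jensen's inequality give

$$\sum_y\ell_y(p^1)\le e^{2\delta}+\mathcal L(Z)+2\delta+\sum_y\pi_y\log\frac{\mu_y}{\pi_y}\le1+\mathcal L(Z)+6\delta.$$

The potentials never increase, and $\log\|p\|_1\le\|p\|_1-1$. The noise adds at most $\delta$ to the log loss. Hence $\mathcal L(\hat Z)\le\mathcal L(Z)+7\delta\le\mathcal L(Z)+\varepsilon$. ∎

### S4.4 Comparison with the unshifted problem

If only $e_a(\mathbf 1)\le\varepsilon$ is required, one potential suffices. Start from $p=(1-\delta)Z+\delta\mathbf 1/K$. Use the vector tests $h_y=\mathbb E_V[\mathbf 1\{y\in S\}g_y(\text{report})]$ with $|g_y|\le1$.

These are tests on pairs consisting of a report and one of its selected classes. The reference measure on pairs has mass at most $JM$, now with $M\le C(K\log K)^J$. As in Section S4.2, a batch of size $C(K\log K)^J$ estimates every $\mathbb E\langle h,Y-p\rangle$ within $\delta$, with failure probability at most $K^{-C'}$, where $C'$ can be made as large as needed.

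While some estimate exceeds $3\delta$, replace $p$ by the normalization of $p\odot e^{\delta h}$. By Hoeffding's lemma, this lowers the log loss by at least $\delta^2$. The procedure therefore stops within $\delta^{-2}\log(K/\delta)$ updates. At that point, (5) gives $e_a(\mathbf 1)^2\le6\delta$ for $\hat Z\propto p\odot V$. In total it uses $O(K^J\log^{J+1}K)$ examples.

## S5 Proof of the lower bound in Theorem 3

Here $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$ and $K\to\infty$, at a rate depending only on $a$.

**Construction.** Fix $b\in(a,1/J)$. Let $S$ be uniform among the $M_0=\binom{K-2}J$ subsets of $\{3,\dots,K\}$ of size $J$. The prediction $Z$ gives probability $\pi_*$ to each of classes 1 and 2, gives $b$ to each class in $S$, and spreads the remainder evenly. For large $K$, it has positive coordinates and determines $S$.

Group the sets into pairs. Give the two members of each pair opposite signs $\sigma_S=\pm1$, uniformly and independently across pairs. A leftover set gets $\sigma_S=0$. The true conditional probabilities are

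$$p^*=Z+\pi_*\sigma_S(e_1-e_2).$$

Classes 1 and 2 have probability $\pi_*$, and each other class has probability $(1-2\pi_*)/(K-2)\ge\pi_*$.

Call the two sets of a pair *hidden* if the sample contains no example from that pair with label 1 or 2. Given the sample, the signs of the hidden pairs are still independent and uniform. Suppose that $n\le M_0/(100\pi_*)$. By Markov's inequality, with probability at least $0.9$, at least half of the sets are hidden.

**A successful output keeps the selected sets.** Suppose the recalibrator succeeds. Probabilities in this step are over a fresh example and the randomness of the prediction rule.

The log loss condition gives $\mathbb E\,\mathrm{KL}(p^*\|\hat Z)\le\varepsilon+2\pi_*\log2$. By Pinsker's inequality, $\mathbb E\|\hat Z-Z\|_1=o(1)$.

Next, let $v_1=1/\pi_*$ and $v_l=1$ otherwise. Put $t=\max\{a,5/6\}$ and $B=\{\hat Z_1^v\ge t\}$. On $B$,

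$$\mathbb E\big[\langle v,Y\rangle(\hat Z_1^v-Y_1)\mid S,\hat Z\big]\ge\tfrac56(2+\sigma_S-\pi_*)-(1+\sigma_S)\ge\tfrac13.$$

Since $\mathbb E\langle v,Y\rangle\le2$, inequality (4) gives $\mathbb P(B)\le6\varepsilon$. Outside $B$, we have $\hat Z_1\le C_1\pi_*$ with $C_1=t/(1-t)$.

Choose $\beta\in(0,1]$, depending only on $a$, with $a(1+\beta C_1)<b$. Let $w_1=1+\beta/\pi_*$ and $w_l=1$ otherwise. Outside $B$, we have $\langle w,\hat Z\rangle\le1+\beta C_1$. So all classes in $S$ are selected under $w$ with probability $1-o(1)$. At most $J$ classes can be selected, and therefore

$$\mathbb P\big(T_a(\hat Z^w)=S\big)=1-o(1).\tag{16}$$

**The hidden signs then cause an error.** Let $j(S)=\min S$ and $u_S=\mathbb E[\hat Z^w_{j(S)}\mid S]$. These numbers are determined by the output rule. Since $\mathbb E[\langle w,Y\rangle\mid S,\hat Z]=1+\beta+\beta\sigma_S\le3$, we have

$$\begin{aligned}\Gamma&:=\mathbb E\big[\langle w,Y\rangle\,\sigma_S\mathbf 1\{S\text{ hidden}\}\,(\hat Z^w_{j(S)}-Y_{j(S)})\big]\\&=\frac\beta{M_0}\sum_{S\text{ hidden}}u_S+\frac1{M_0}\sum_{S\text{ hidden}}\sigma_S\big((1+\beta)u_S-b\big).\end{aligned}$$

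Given the sample and the output rule, and without assuming success, the second term has mean zero and variance at most $2/M_0$. So for large $K$ there is an event of probability at least $0.8$ on which half of the sets are hidden and the second term is at most $\beta a/8$ in absolute value.

Suppose the recalibrator succeeds on this event. By (16), the first term is at least $\beta a(1/2-o(1))$, so $\Gamma\ge\beta a/4$.

On the other hand, replace $S$ by $T_a(\hat Z^w)$ in the definition of $\Gamma$, taking the test to be zero when that set is not a hidden set. By (16), this changes $\Gamma$ by $o(1)$. By (4), the new value is at most $2\varepsilon$ in absolute value. This is a contradiction once $\varepsilon\le\varepsilon_0(a)$ and $K\ge K_0(a)$.

Thus the success probability, averaged over the signs, is at most $0.2$. Hence $n^*>M_0/(100\pi_*)\ge cK^J/\pi_*$. ∎
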